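# Covert Capacity of Massive MIMO AWGN Channels against a Warden Who Searches for the Beam

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large antenna array supports a positive covert rate provided that the warden stays out of its beam. We determine how much of this gain remains when the warden looks for the beam. The transmitter has a half-wavelength uniform linear array of $N$ antennas, the channels are line-of-sight, and the receiver's directional cosine is uniformly distributed and hidden from the warden. During a block of $n$ symbols, the warden listens from $m$ adaptively chosen directions. The decoding error is at most $\epsilon$, and the warden's two error probabilities must sum to at least $1-\delta$, where $\epsilon,\delta>0$ are fixed and $\epsilon+\delta<1$.

Let $m=n^{\mu+o(1)}\ll n/\log n$ with $0<\mu\le1$. For $\log n\ll N\ll m\log n$, we prove that the maximum number of covert nats has order $\sqrt{nN}+nN/m$, and we find the leading constant when $nN\gg m^2$. If $N/m\to\varrho\in(0,\infty)$, the covert capacity is
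$$\frac{2\mu}{1+\mu}\,\pi\varrho\,\log\frac{1-\epsilon}{1-\epsilon-\delta}$$
for all fixed power and noise levels. Uncoded bursts achieve it without a secret key. A positive rate therefore needs order $m$ antennas. Reaching the non-covert capacity to first order needs order $m\log n$.

## I. Introduction

A covert transmitter, Alice, must deliver a message to Bob while a warden, Willie, remains unsure whether she has transmitted. Over additive white Gaussian noise (AWGN) channels, this limits her to order $\sqrt n$ nats in $n$ channel uses [2]–[4]. The same law governs multiple-input multiple-output (MIMO) channels of fixed size without a usable null-space [5], [6]. Recent work refines it to second order [7], [8].

Bendary, Abdelaziz and Koksal [1] showed that a growing array removes this limit. Alice points a narrow beam at Bob and needs no knowledge of Willie's channel. By [1, Theorem 4], order $\sqrt n$ antennas at fixed spacing suffice when Willie is at a fixed angular distance from Bob. The hypothesis is that Willie is not aligned with Bob. Some such hypothesis is unavoidable, since an aligned Willie restores the square-root law. However, alignment is Willie's choice. Alice may keep Bob's direction secret, but Willie can still move, or switch his receiver among sensors placed around her.

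Earlier analyses leave this case open. The compound channels of [1], [6] are fixed during the block, and the wardens in [9] are placed at random. The closest results hide the transmission in one of $L$ time slots and gain a factor of order $\sqrt{\log L}$ [10], [11]. There Willie observes every slot, so he has no search decisions to make. Bandit problems appear in [12], but the learner is the covert party. The survey [13] notes that designs optimized against an energy detector may fail against a location-adaptive warden. To our knowledge, neither a scaling law nor a capacity was known against an adaptive search for the beam.

We replace the non-alignment hypothesis by secrecy of Bob's direction, and we let Willie choose $m$ positions. Under the growth conditions (4) below, we prove the following.

- A converse for arbitrary codes and unlimited secret keys bounds the number of covert nats by order $\sqrt{nN}+nN/m$.
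- For $N\ll m\log n$, two schemes match this bound within a universal factor. When $nN\gg m^2$, a keyless scheme matches its leading constant.
- The least number of antennas supporting a given positive rate is asymptotically an explicit multiple of $m$. Thus the order $\sqrt n$ of [1] survives order $\sqrt n$ moves, and no more.
- In the regime where we find the exact constant, a fixed number of additional paths to Bob gives no multiplexing gain.

Several tools are borrowed. Our beam is Dolph's [14], and its optimality comes from the sharp Remez inequality of Tikhonov and Yuditskii [15]. Sequential search in Gaussian noise is classical [16], but here the signal may vary arbitrarily in time. Our warden therefore uses importance weighting [17] and inverse-square sampling weights [18] from adversarial bandits. Averaging over the hidden direction under the noise-only law follows bandit lower bounds [17], [19]. As in [2], [20], the converse separates detectable codewords from the rest, which we count by a change of measure as in [21].

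*Organization:* Section II sets up the problem. Sections III and IV treat communication with and without a secret codebook. Section V derives the antenna requirements, Section VI evaluates them, and Section VII concludes. The appendices contain the proofs.

*Notations:* Logarithms are natural, and $\log^+x=\max\{0,\log x\}$. We write $f\ll g$ for $f=o(g)$, $f\sim g$ for $f/g\to1$, and $f\asymp g$ for equality of order. The circle $\mathbb T=\mathbb R/\mathbb Z$ has total measure one, and $|\theta|$ is the distance from $\theta$ to $0$. Variational distance and Kullback–Leibler (KL) divergence are $\mathcal V$ and $\mathcal D$.

## II. System Model

We use the unit-rank channels of [1] with $N$ transmit antennas at half-wavelength spacing. The directional cosine $\Omega$ corresponds to $\theta=\Omega/2\in\mathbb T$. An input $\mathbf x\in\mathbb C^N$ radiates the pattern
$$x(\theta)=\sum_{k=0}^{N-1}x_ke^{2\pi \mathrm ik\theta},\qquad \int_{\mathbb T}|x|^2=\|\mathbf x\|^2,\qquad \max_{\mathbb T}|x|^2\le N\|\mathbf x\|^2. \tag{1}$$
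Bob's direction $\Theta$ is uniform on $\mathbb T$ and is known only to Alice and Bob. Willie's direction at time $t$ is $U_t$, and his path loss is the same in every direction. After receive combining and normalization, the outputs are
$$Y_{b,t}=\sqrt\gamma\,X_t(\Theta)+Z_{b,t},\qquad Y_{w,t}=X_t(U_t)+Z_{w,t}, \tag{2}$$
with independent $\mathcal{CN}(0,1)$ noises. In the notation of [1], $\gamma=\sigma_w^2\xi_b^2N_b/(\sigma_b^2\xi_w^2N_w)$.

**Definition 1.** A code has $M$ equiprobable messages. The encoder may use $\Theta$, private randomness, and a secret key of any size, such as a secret codebook. Every codeword satisfies $\sum_{t=1}^n\|\mathbf x_t\|^2\le nP$. The decoder uses $Y_b^n$, $\Theta$ and the key.

**Definition 2.** In an *$m$-search*, Willie chooses $U_t$ from his private randomness and $Y_w^{t-1}$, changing direction at most $m-1$ times. He then decides between $\mathcal H_0$, under which Alice sends zeros, and $\mathcal H_1$, under which she uses the code. Alice knows $m$ but does not observe the search.

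Let $\alpha$ and $\beta$ be Willie's false-alarm and missed-detection probabilities. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of his *record*, meaning his randomness and observations, under the two hypotheses.

**Definition 3.** A code is *$\delta$-covert* if every $m$-search satisfies $\alpha+\beta\ge1-\delta$. Equivalently,
$$\mathcal V(\mathbb P_0,\mathbb P_1)\le\delta\quad\text{for every $m$-search}. \tag{3}$$
The largest size of a $\delta$-covert code with average error probability at most $\epsilon$ is $M^*$.

**Remark 1.** Condition (3) is the operational goal in [1], where it is enforced through $\mathcal D(\mathbb P_1\|\mathbb P_0)\le2\delta^2$. By Pinsker's inequality, our converses also hold under that constraint. Our achievability results concern (3) only.

**Problem 1.** How does $\log M^*$ scale with $n$, $N$ and $m$? How many antennas are needed for a positive rate, and how many for the non-covert capacity?

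Throughout, $P,\gamma,\epsilon,\delta>0$ are fixed, $\epsilon+\delta<1$, and $n\to\infty$. The growth conditions are
$$m=n^{\mu+o(1)}\ \ (0<\mu\le1),\qquad m\ll\frac n{\log n},\qquad \log n\ll N=\mathcal O(m\log n). \tag{4}$$
We put
$$a=\log\frac{1-\epsilon}{1-\epsilon-\delta},\qquad \kappa=\frac{2\mu}{1+\mu},\qquad A_n=\pi\kappa a\,\frac{nN}m,\qquad B_n=\gamma\sqrt{anN}. \tag{5}$$
Note that $\delta=(1-\epsilon)(1-e^{-a})$.

**Table I. Summary of the results.**

| Statement | Assumptions | Key | Result |
|---|---|---|---|
| $\log M^*=\mathcal O(A_n+B_n)$ | (4) | Any | Theorem 1 |
| $\sqrt3B_n$ is achievable | $1\ll N\ll n$, any $m$ | Secret codebook | Theorem 2 |
| $A_n$ is achievable | (4), $N\ll m\log n$ | None | Theorem 3 |
| Bounds on the threshold for full rate | (4), $N\asymp m\log n$ | None needed | Theorem 4 |
| $\log M^*\sim A_n$ with several paths | (4), $m^2/n\ll N\ll m\log n$ | None needed | Theorem 5 |

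## III. Covert Communication with a Secret Codebook

**Theorem 1.** *Assume (4). For every fixed $\zeta\in(0,1/4]$,*
$$\log M^*\le(1+o(1))\left(\frac{A_n}{1-3\zeta}+\frac{360}{\sqrt\zeta}\,B_n\right). \tag{6}$$

*Proof:* See Appendix B. In outline, Willie divides the block into $m$ slots. In most of them he picks a uniform direction and tests the received energy. A strong transmission is audible on a set whose measure is bounded below by the Remez inequality, and this yields $A_n$. In the remaining slots he preferentially revisits directions that have shown excess energy. This detects weak, persistent beams and yields $B_n$. ∎

The second term is necessary however often Willie moves.

**Theorem 2.** *If $N\to\infty$ and $N\ll n$, then for every choice of $m\le n$,*
$$\log M^*\ge(\sqrt3-o(1))B_n.$$

*Proof:* See Appendix C. Alice uses the beam and Gaussian codebook of [1] at reduced power. Jensen's inequality bounds Willie's likelihood ratio from below by a quantity whose law under $\mathcal H_0$ does not depend on his search. ∎

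**Corollary 1.** *If Willie may move after every symbol and $\log n\ll N\ll n/\log^2n$, then*
$$\sqrt3-o(1)\le\frac{\log M^*}{B_n}\le720+o(1).$$

*Proof:* The lower bound is Theorem 2. Willie may restrict himself to $m'$ positions, where $\sqrt{nN}\ll m'\ll n/\log n$. Along any subsequence on which $\log m'/\log n$ converges, (4) holds for $m'$ and $A_n\ll B_n$. Apply (6) with $\zeta=1/4$. ∎

## IV. Covert Communication without a Secret Codebook

Against a slower warden, Alice does better by transmitting rarely and at a high signal-to-noise ratio (SNR). Willie detects a burst if he is inside the beam, but he is unlikely to be there at the right time.

**Theorem 3.** *Assume (4) and $N\ll m\log n$. Then $\log M^*\ge(1-o(1))A_n$, and this is achieved without a secret key.*

*Proof:* See Appendix D. The constant arises as follows. A burst at SNR of order $m$ carries about $\log m$ nats per symbol. A dwell of $n/m$ symbols reveals an SNR of about $\sqrt{m/n}$, and a Chebyshev beam exceeds that level on a fraction $w\approx\log(nm)/(2\pi N)$ of the directions. With duty cycle $f$, Willie misses all bursts with probability about $e^{-fmw}$. Setting $fmw=a$ gives $fn\log m\approx A_n$. ∎

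**Corollary 2.** *Assume (4) and $N\ll m\log n$. Then*
$$(1-o(1))\max\{A_n,\sqrt3B_n\}\le\log M^*\le(1+o(1))(4A_n+720B_n).$$
*If also $nN\gg m^2$, then $\log M^*\sim A_n$.*

*Proof:* Combine Theorems 1–3 with $\zeta=1/4$. If $nN\gg m^2$, then $B_n\ll A_n$, so we may let $\zeta\downarrow0$ after $n\to\infty$. ∎

The extra condition is automatic when $m=\mathcal O(\sqrt n)$.

## V. How Many Antennas Does a Positive Rate Need?

### A. Unit-Rank MIMO Channels

**Corollary 3.** *Let $m$ satisfy (4). If $N/m\to\varrho\in(0,\infty)$, then, with or without a key,*
$$\lim_{n\to\infty}\frac{\log M^*}n=\frac{2\mu}{1+\mu}\,\pi\varrho\,\log\frac{1-\epsilon}{1-\epsilon-\delta}. \tag{7}$$
*The least number of antennas that supports a fixed rate $R>0$ satisfies*
$$N^*(R)\sim\frac{Rm}{\pi\kappa a}. \tag{8}$$

*Proof:* Here $nN/m^2\to\infty$, so Corollary 2 gives (7). Since $M^*$ is nondecreasing in $N$, (8) follows. ∎

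The limit (7) contains neither $P$ nor $\gamma$. In particular, no key is needed even when Willie's receiver is better than Bob's by any fixed factor.

Without the covertness constraint, the capacity is $C_N=\log(1+\gamma NP)$. It is approached in [1] against a non-aligned warden. Against a search, this costs a further logarithmic factor in the number of antennas.

**Theorem 4.** *Assume (4), with $N\sim c\,m\log(nm)/(2\pi)$ for a constant $c>0$. Then*
$$\log M^*\le(ac+o(1))\,nC_N.$$
*If $c>(1-\epsilon)/\delta$, then $\log M^*\ge(1-o(1))\,nC_N$, without a key.*

*Proof:* See Appendix E. The upper bound is Theorem 1, and the lower bound uses the scheme of Theorem 3 without pauses. ∎

The critical value of $c$ thus lies between $1/a$ and $(1-\epsilon)/\delta$. The ratio of these bounds tends to one as $\delta\to0$.

### B. Multi-Path MIMO Channels

Now let Bob receive $d$ paths:
$$\mathbf Y_{b,t}=\sum_{l=1}^d\mathbf h_lX_t(\Theta_l)+\mathbf Z_{b,t}. \tag{9}$$
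The number $d$ and the nonzero vectors $\mathbf h_l\in\mathbb C^{N_b}$ are fixed, and the noise is $\mathcal{CN}(\mathbf 0,\mathbf I)$. The directions $\Theta_l$ are independent, uniform, and known only to Alice and Bob. Willie's channel is unchanged.

**Theorem 5.** *Assume (4) and $m^2/n\ll N\ll m\log n$. For the channel (9), $\log M^*\sim A_n$, with or without a key. In particular, (7) and (8) remain valid.*

*Proof:* See Appendix F. A localized Remez inequality shows that each stream exposes its own set of directions, so the streams share one detection budget. ∎

## VI. Numerical Illustration

Table II evaluates (8) as $\epsilon\downarrow0$. Its entries are limits as $n\to\infty$, and they are not finite-blocklength guarantees.

**Table II. Limit of $N^*(R)/(Rm)$.**

| | $\mu=1/4$ | $\mu=1/2$ | $\mu=1$ |
|---|---|---|---|
| $\delta=0.1$ | 7.55 | 4.53 | 3.02 |
| $\delta=0.01$ | 79.2 | 47.5 | 31.7 |

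For the array size $N\asymp\sqrt n$ of [1], the number of covert nats has order $n$ when $m\asymp n^{1/2}$. The order falls to $n^{5/6}$ when $m\asymp n^{2/3}$, and to $n^{3/4}$ when $m\asymp n^{3/4}$. By Corollary 1, further moves do not lower it.

## VII. Conclusion

A positive covert rate can be based on secrecy of Bob's direction in place of an assumption about where Willie stands. In the regime (4), the price is a number of antennas proportional to the number of positions he can examine, with the exact constant given by (8).

Three questions remain open: the leading constant when $nN=\mathcal O(m^2)$, the exact threshold in Theorem 4, and the antenna requirement for a positive rate when $m$ is of order $n/\log n$ or larger.

## Appendix A: The Width of a Beam

Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k\ge1$. We use the following result [15, Theorem 1.2]. If a polynomial of degree at most $k$ has modulus at most one on a subset of the unit circle of arc length at least $2\pi-s$, where $0<s<2\pi$, then its modulus on the whole circle is at most $\mathcal T_k(\sec(s/4))$.

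For $0<w<1$, the Dolph–Chebyshev pattern [14] is
$$C_{k,w}(\theta)=e^{\pi\mathrm ik\theta}\,\frac{\mathcal T_k\big(\cos(\pi\theta)\sec(\pi w/2)\big)}{\mathcal T_k\big(\sec(\pi w/2)\big)}.$$
It is a polynomial of degree $k$ in $e^{2\pi\mathrm i\theta}$, with $C_{k,w}(0)=1$ and $|C_{k,w}|\le1$.

**Lemma 1.**

*(a) If $|\theta|\ge w/2$, then $|C_{k,w}(\theta)|^2\le4e^{-\pi kw}$.*

*(b) Let $g$ be a nonnegative trigonometric polynomial of degree at most $k$, with maximum $b>\eta>0$. Then $\{g>\eta\}$ has measure at least $1-(\eta/b)^{1/(\pi k)}$.*

*Proof:* Put $\psi(w)=\operatorname{arcosh}\sec(\pi w/2)$, so that $\mathcal T_k(\sec(\pi w/2))=\cosh(k\psi(w))$. We have $\psi'(w)=\frac\pi2\sec(\pi w/2)$ and $1-w\le\cos(\pi w/2)\le1$. Hence
$$\frac{\pi w}2\le\psi(w)\le\frac\pi2\log\frac1{1-w}.$$
In (a), the numerator has modulus at most one and the denominator is at least $\frac12e^{\pi kw/2}$.

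In (b), let $w$ be the measure in question. We may assume $w<1$. By the Fejér–Riesz theorem, $g/\eta$ is the squared modulus of a polynomial of degree at most $k$. The quoted inequality with $s=2\pi w$ gives $b/\eta\le e^{2k\psi(w)}\le(1-w)^{-\pi k}$. ∎

## Appendix B: Proof of Theorem 1

Put $T=\lceil n/m\rceil$, so that $T\gg\log n$. Pad the block with zeros to length $mT\sim n$. Both receivers can simulate the added outputs, so we may assume $n=mT$. Divide the block into $m$ slots of length $T$, and set
$$H=3\sqrt{\log n},\qquad \eta=4H/\sqrt T\to0.$$
All estimates below hold for large $n$, uniformly over codewords.

For a given codeword, define
$$g_j(\theta)=\frac1T\sum_{t\in\text{slot }j}|x_t(\theta)|^2,\qquad b_j=\max g_j,$$
and let $w_j$ be the measure of $\{g_j>\eta\}$. By (1), $\sum_jb_j\le mNP$. Thus $\log^+(b_j/\eta)=\mathcal O(\log n)\ll N$, and Lemma 1(b) gives
$$\log^+(b_j/\eta)\le(1+o(1))\,\pi Nw_j. \tag{10}$$
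Call slot $j$ *weak* if $b_j\le e\eta$, and *strong* otherwise. Put $G=T\sum_{j\text{ weak}}g_j$.

**1) The slot statistic.** Willie stays in one direction $u$ during slot $j$ and computes
$$r_j=T^{-1/2}\sum_{t\in\text{slot }j}\big(|Y_{w,t}|^2-1\big).$$
For $Z\sim\mathcal{CN}(0,1)$ and $v>-1$, we have $\mathbb Ee^{-v|c+Z|^2}=(1+v)^{-1}e^{-v|c|^2/(1+v)}$. Given the codeword and $u$, it follows that
$$\mathbb Ee^{-sr_j}\le\exp\left(\frac{s^2}2-\frac s2\sqrt T\,g_j(u)\right),\qquad 0\le s\le\sqrt T. \tag{11}$$
If $g_j(u)>\eta$, the choice $s=H$ gives $\Pr(r_j\le H)\le e^{-H^2/2}$.

Under $\mathcal H_0$, $r_j$ has mean zero and variance one, and $\mathbb Ee^{sr_j}\le e^{s^2}$ for $0\le s\le\sqrt T/2$. Hence $\mathbb P_0(r_j>H)\le e^{-H^2/4}\le n^{-2}$.

**2) Willie's search.** Put $a_-=\min\{1,4a\}$ and $a_+=\max\{1,4a\}$. From a grid of $4N$ equally spaced directions, Willie draws a uniformly random subset $\mathcal K$ of size $K=\lceil4a_-N\rceil$. Set
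$$q=\frac\zeta{5K},\qquad y_*=\sqrt{\frac{8m}q}+\frac Hq.$$
Each $u\in\mathcal K$ has a counter $y_u$, initially equal to $y_*$. Define
$$\phi_u=(y_*/y_u)^2,\qquad p_u=q(1+\phi_u),\qquad \Phi=\frac1K\sum_{u\in\mathcal K}\phi_u.$$
In slot $j$, Willie acts as follows.

1. He visits $u\in\mathcal K$ with probability $p_u$. With the remaining probability he picks a uniform direction in $\mathbb T$.
2. If $r_j>H$, he raises an alarm. Otherwise, if he visited $u\in\mathcal K$, he replaces $y_u$ by $y_u-r_j/p_u$.
3. If now $\Phi>4$, he raises an alarm.

At the first alarm he stops, freezes the counters, and decides $\mathcal H_1$. Without an alarm he decides $\mathcal H_0$.

Before an alarm, $\sum_up_u\le5qK=\zeta$, so step 1 is well defined. Also,
$$p_uy_u=q\left(y_u+\frac{y_*^2}{y_u}\right)\ge2qy_*\ge2H,\qquad p_uy_u^2\ge qy_*^2\ge8m. \tag{12}$$
A visit multiplies $y_u$ by $1-z$, where $z=r_j\mathbf 1\{r_j\le H\}/(p_uy_u)\le1/2$. Thus all counters stay positive.

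**3) False-alarm analysis.** Under $\mathcal H_0$, step 2 raises an alarm with total probability at most $m/n^2$.

For step 3, we use the elementary bounds
$$(1-z)^{-2}\le1+2z+8z^2,\qquad |(1-z)^{-2}-1|\le6|z|\qquad(z\le1/2).$$
Given the past and a visit to $u$, we have $\mathbb Ez\le0$ and $\mathbb Ez^2\le(p_uy_u)^{-2}$. The visit has probability $p_u$. By (12), the increment of $\phi_u$ in one slot therefore satisfies
$$\mathbb E[\Delta\phi_u\mid\text{past}]\le\frac{\phi_u}m,\qquad \mathbb E[(\Delta\phi_u)^2\mid\text{past}]\le\frac{5\phi_u^2}m.$$
In particular, $\mathbb E\phi_u^2\le(1+7/m)^m\le e^7$ at all times.

Let $\Phi_j$ be the value of $\Phi$ after slot $j$, and let $\xi_j=\Phi_j-\mathbb E[\Phi_j\mid\text{past}]$. At most one counter changes in a slot, so $\mathbb E\xi_j^2\le5e^7/(Km)$. Iterating $\Phi_j\le(1+1/m)\Phi_{j-1}+\xi_j$ gives
$$(1+1/m)^{-j}\Phi_j\le1+\sum_{i\le j}(1+1/m)^{-i}\xi_i.$$
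If $\Phi_j>4$, the martingale sum exceeds $4/e-1>0$. By Kolmogorov's maximal inequality, this happens for some $j\le m$ with probability $\mathcal O(1/K)$. Hence $\alpha=o(1)$.

**4) Detection analysis.** Fix a codeword, and put $a'=a(1-2\zeta)/(1-3\zeta)\in(a,2a]$. We give two conditions, each of which forces an alarm with probability at least $1-e^{-a'}$.

*First condition: $\sum_jw_j>a/(1-3\zeta)$.* Given any past without an alarm, slot $j$ produces one with probability at least
$$(1-\zeta)\,w_j\,(1-e^{-H^2/2})\ge(1-2\zeta)w_j.$$
The probability of no alarm is thus at most $\exp(-(1-2\zeta)\sum_jw_j)\le e^{-a'}$.

*Second condition: $\max G>\mathcal E_0$,* where
$$\mathcal E_0=8\sqrt T\left(y_*+\frac{m\lambda}q+\frac{a_+}\lambda\right),\qquad \frac1\lambda=\sqrt{\frac m{qa_+}}+\frac{11H}q.$$
Bernstein's inequality gives $|G''|\le(2\pi N)^2\max G$. The grid point $u$ nearest to a maximizer is within $1/(8N)$ of it, so
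$$G(u)\ge(1-\pi^2/32)\max G\ge\mathcal E_0/2.$$
This point belongs to $\mathcal K$ with probability at least $a_-$. Condition on such a set $\mathcal K$.

Put $\nu_j=\sqrt T\,g_j(u)$ in weak slots and $\nu_j=0$ in strong slots. Then $\nu_j\le11H$ and $\sum_j\nu_j\ge\mathcal E_0/(2\sqrt T)$. Let $\hat r_j=r_j/p_u$ if slot $j$ visits $u$, and $\hat r_j=0$ otherwise.

The number $s=\lambda/p_u$ satisfies $s\le1$ and $s\nu_j\le1$. Consequently $e^{s^2/2-s\nu_j/2}\le1+s^2-s\nu_j/4$. Given any past without an alarm, (11) yields
$$\mathbb E[e^{-\lambda\hat r_j}\mid\text{past}]\le1+p_u\left(s^2-\frac{s\nu_j}4\right)\le\exp\left(\frac{\lambda^2}q-\frac{\lambda\nu_j}4\right).$$
If no alarm ever occurs, then $\sum_j\hat r_j=y_*-y_u<y_*$. Iterating the last bound on the event of no alarm gives
$$\Pr(\text{no alarm}\mid\mathcal K)\le\exp\left(\lambda y_*+\frac{m\lambda^2}q-\frac{\lambda\mathcal E_0}{8\sqrt T}\right)=e^{-a_+}.$$
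An alarm therefore has probability at least $a_-(1-e^{-a_+})\ge1-e^{-2a}\ge1-e^{-a'}$.

Since $a_-a_+=4a$, we have $a_+/q\le81aN/\zeta$ for large $n$. Using $H\ll\sqrt T$, we obtain
$$\mathcal E_0\le8\sqrt T\left(5\sqrt{\frac{ma_+}q}+\frac{12Ha_+}q\right)\le360\sqrt{\frac{anN}\zeta}+o(NT). \tag{13}$$

Call a codeword *quiet* if it meets neither condition. Covertness implies
$$(1-e^{-a'})\Pr(\text{not quiet})\le\delta+o(1)=(1-\epsilon)(1-e^{-a})+o(1).$$
As $a'>a$, there is a constant $c_0>0$ such that
$$\Pr(\text{quiet and correctly decoded})\ge1-\epsilon-\Pr(\text{not quiet})\ge c_0. \tag{14}$$

**5) Decoding analysis.** Put $L_0=\pi aN/(1-3\zeta)$. By (10), a quiet codeword satisfies
$$\sum_j\log^+(b_j/\eta)\le(1+o(1))L_0. \tag{15}$$
In particular, it has at most $2L_0$ strong slots.

Condition on the key and on $\Theta$. Assign to a quiet codeword the profile $v$ with $v_j=0$ in weak slots and $v_j=\lceil\gamma Tg_j(\Theta)\rceil/T$ in strong slots. Each $Tv_j$ is an integer between $0$ and $\gamma nNP+1$, and at most $2L_0$ entries are nonzero. The set $\mathcal P$ of all such vectors therefore has
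$$\log|\mathcal P|=\mathcal O(N\log n)\ll NT.$$

Let $Q_v$ be the law of independent outputs that are $\mathcal{CN}(0,1+v_j)$ in slot $j$. Let $\imath$ be the log-likelihood ratio of Bob's output law, given the codeword, with respect to $Q_v$. If $\mathbf c$ and $\mathbf Z$ are his signal and noise in slot $j$, that slot contributes
$$T\log(1+v_j)+\frac{\|\mathbf c+\mathbf Z\|^2}{1+v_j}-\|\mathbf Z\|^2.$$
The weak slots together contribute mean $\gamma G(\Theta)\le\gamma\mathcal E_0$ and variance at most $2\gamma\mathcal E_0$. In a strong slot, $\|\mathbf c\|^2\le Tv_j$. Its mean is therefore at most $T\log(1+\gamma g_j(\Theta))+1$, and its variance is
$$\frac{2\|\mathbf c\|^2+Tv_j^2}{(1+v_j)^2}\le T.$$

Put $b_*=m\log n$ and $\kappa_n=\log(1+\gamma b_*)/\log(b_*/\eta)$. By (4), $\kappa_n\to\kappa$. For every $b\ge0$,
$$\log(1+\gamma b)\le\gamma\eta+\kappa_n\log^+(b/\eta)+b/b_*. \tag{16}$$
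This is immediate for $b\le\eta$. On $[\eta,b_*]$ it follows from convexity of the left side in $\log b$. For $b>b_*$, use $\log(1+\gamma b)\le\log(1+\gamma b_*)+\log(b/b_*)$.

Sum (16) over the strong slots, using (15), $\eta\to0$ and $\sum_jb_j/b_*\le NP/\log n$. This gives
$$\mathbb E\imath\le I_n:=\gamma\mathcal E_0+(\kappa+o(1))TL_0,\qquad \operatorname{var}\imath=\mathcal O(I_n).$$
With $I_n'=I_n+I_n^{2/3}$, Chebyshev's inequality shows that $\Pr(\imath>I_n')=o(1)$.

Let $Q=|\mathcal P|^{-1}\sum_{v\in\mathcal P}Q_v$. For every quiet codeword, Bob's output falls in a given set $D$ with probability at most $o(1)+|\mathcal P|e^{I_n'}Q(D)$. The $M$ decoding regions are disjoint. Averaging over the messages and all other randomness, (14) becomes
$$c_0\le o(1)+|\mathcal P|e^{I_n'}/M.$$
Thus $\log M\le(1+o(1))I_n$. Since $\kappa TL_0=A_n/(1-3\zeta)$ and $NT\asymp A_n$, (13) proves (6). ∎

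## Appendix C: Proof of Theorem 2

**1) A common reduction.** In all achievability proofs, it suffices to construct schemes with vanishing error probability, expected energy $o(n)$, and
$$\limsup_{n\to\infty}\ \sup_{\text{searches}}\mathcal V(\mathbb P_0,\mathbb P_1)<1-e^{-a}=\frac\delta{1-\epsilon}. \tag{17}$$
Indeed, by Markov's inequality the power constraint fails with probability $o(1)$. Sending zeros on that event changes the error probability and $\mathcal V$ by $o(1)$. Alice then also stays silent with a fixed probability $\epsilon_0<\epsilon$, which multiplies $\mathcal V$ by $1-\epsilon_0$. For $\epsilon_0$ close to $\epsilon$, both constraints in Definition 3 hold for large $n$.

We use the uniform beam $D_k(\theta)=k^{-1}\sum_{l=0}^{k-1}e^{2\pi\mathrm il\theta}$. It satisfies $D_k(0)=1$ and
$$|D_k|\le1,\qquad \int|D_k|^2=\frac1k,\qquad \int|D_k|^4=\frac{2k^2+1}{3k^3}.$$

**2) Codebook and decoding.** Fix $0<a_0<a$ and put $\rho=\sqrt{3a_0N/n}\to0$. The key is a codebook with independent $\mathcal{CN}(0,\rho)$ entries. To send the codeword $S^n$, Alice radiates $X_t(u)=S_tD_N(u-\Theta)$. Her expected energy is $n\rho/N=o(n)$.

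Bob's information density has mean $n\log(1+\gamma\rho)\sim\gamma n\rho\to\infty$ and variance at most $2\gamma n\rho$. Shannon's random-coding bound [21] and Chebyshev's inequality give vanishing error with
$$\log M\sim\gamma n\rho=\gamma\sqrt{3a_0nN}.$$

**3) Covertness.** Put $g=\rho|D_N|^2$. Each $U_t$ is determined by the preceding record, so Willie's likelihood ratio is
$$\Lambda=\int_{\mathbb T}\prod_{t=1}^n\frac1{1+g(U_t-\theta)}\exp\left(\frac{g(U_t-\theta)}{1+g(U_t-\theta)}|Y_{w,t}|^2\right)d\theta.$$
Jensen's inequality and rotation invariance give
$$\log\Lambda\ge-n\int\left(\log(1+g)-\frac g{1+g}\right)+\left(\int\frac g{1+g}\right)\sum_{t=1}^n\big(|Y_{w,t}|^2-1\big).$$
The first term is at least $-\frac n2\int g^2=-a_0-o(1)$. Under $\mathbb P_0$, the second has mean zero and variance at most $n\rho^2/N^2=3a_0/N\to0$. Uniformly over searches,
$$\mathcal V(\mathbb P_0,\mathbb P_1)=\mathbb E_0\max\{1-\Lambda,0\}\le1-e^{-a_0}+o(1).$$
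This proves (17). Let $a_0\uparrow a$. ∎

## Appendix D: Proof of Theorem 3

Fix $\zeta\in(0,1/2)$ and put
$$N_2=\lceil\zeta N\rceil,\qquad N_1=N-N_2,\qquad m_A=\lceil\zeta m\rceil,\qquad w=\frac{\log(16nm)}{2\pi N_1}.$$
Under (4), $w\to0$.

**Lemma 2.** *Assume (4). Let $f=f_n\in(0,1]$ satisfy $1\ll fm\ll N$. There is a keyless scheme with $\log M\sim fn\log m$, vanishing error probability and expected energy $o(n)$ such that, uniformly over $m$-searches,*
$$\mathcal V(\mathbb P_0,\mathbb P_1)\le\min\left\{mw,\ 1-(1-f)^{(m+m_A)w}\right\}+o(1). \tag{18}$$

*Proof:* **1) Beam.** The pattern $F=\sqrt m\,C_{N_1,w}D_{N_2}$ has degree $N-1$, and $F(0)=\sqrt m$. Let $\tilde F(\theta)=F(\theta)\mathbf 1\{|\theta|\ge w/2\}$ be its sidelobes. Lemma 1(a) gives $|\tilde F|^2\le\sqrt{m/n}\,|D_{N_2}|^2$. Therefore
$$\int|F|^2\le\frac m{N_2},\qquad \int|\tilde F|^4\le\frac m{nN_2}. \tag{19}$$

**2) Encoding.** Form $m_A$ frames of length $\lfloor n/m_A\rfloor$, and leave the remaining $o(n)$ symbols silent. Alice privately activates each frame, independently with probability $f$. Since $fm_A\to\infty$, there is an integer $k\sim fn$ such that at least $k$ symbols are active with probability $1-o(1)$.

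Let $\mathcal S$ consist of the nonzero points of the lattice $(\log n/\sqrt m)(\mathbb Z+\mathrm i\mathbb Z)$ in the unit disc. Then $\log|\mathcal S|\sim\log m$. The message is uniform on $\mathcal S^k$. Alice places it in the first $k$ active positions, truncating it if necessary, and fills any further active positions with independent uniform symbols. Given the activity pattern, the active symbols $S_t$ are thus independent and uniform on $\mathcal S$.

At active times she radiates $X_t(u)=S_tF(u-\Theta)$, and otherwise she sends zero. By (19), her expected energy is at most $fnm/N_2=o(n)$.

**3) Decoding.** Bob rounds $Y_{b,t}/\sqrt{\gamma m}$ to the lattice. The probability of any rounding error is at most $n\exp(-\gamma\log^2n/4)=o(1)$. Since $0\notin\mathcal S$, he recovers the active positions along with their symbols.

**4) Separating the main lobe.** Fix a search, and let $V$ consist of $\Theta$ and the activity pattern. Let $P_v$ be the law of Willie's record given $V=v$. Let $\tilde P_v$ be the same law with $\tilde F$ in place of $F$. Let $\mathcal A_v$ be the set of records in which Willie is within distance less than $w/2$ of Bob at some active time.

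The laws $P_v$ and $\tilde P_v$ agree outside $\mathcal A_v$. For every set $D$ of records,
$$\mathbb P_0(D)-P_v(D)\le\mathbb P_0(D)-\tilde P_v(D\setminus\mathcal A_v)\le\mathbb P_0(\mathcal A_v)+\mathcal V(\mathbb P_0,\tilde P_v).$$
Average over $V$ and apply the inequalities of Pinsker and Jensen:
$$\mathcal V(\mathbb P_0,\mathbb P_1)\le\mathbb E_V\mathbb P_0(\mathcal A_V)+\sqrt{\tfrac12\,\mathbb E_V\mathcal D(\mathbb P_0\|\tilde P_V)}. \tag{20}$$
In both terms Willie's path is drawn under $\mathbb P_0$, so it is independent of $V$.

**5) Sidelobes.** Let $c\in\mathbb C$, let $S$ be uniform on $\mathcal S$, and let $Z\sim\mathcal{CN}(0,1)$. Since $\mathcal S=-\mathcal S$, the density of $cS+Z$ relative to that of $Z$ is
$$\mathbb E_S\big[e^{-|cS|^2}\cosh\big(2\operatorname{Re}(\bar zcS)\big)\big].$$
Given $S$, the variable $2\operatorname{Re}(\bar ZcS)$ is real Gaussian with mean zero and variance $2|cS|^2$. Jensen's inequality and $\log\cosh x\ge x^2/2-x^4/12$ give
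$$\mathcal D(Z\,\|\,cS+Z)\le\mathbb E|cS|^4\le|c|^4.$$
Apply the chain rule and then average over $V$. By (19),
$$\mathbb E_V\mathcal D(\mathbb P_0\|\tilde P_V)\le fn\int|\tilde F|^4\le\frac{fm}{N_2}\to0.$$

**6) Main lobe.** Fix Willie's path. His moves cut the frames into at most $m+m_A$ intervals of constant direction. Let $J(\theta)$ be the number of frames during which he comes within $w/2$ of $\theta$. Then $\int J\le(m+m_A)w$, and $\{J>0\}$ has measure at most $mw$.

The probability over $V$ that the path belongs to $\mathcal A_V$ is $1-\int(1-f)^{J(\theta)}d\theta$, with $0^0=1$. This is at most $mw$. By Jensen's inequality, it is also at most $1-(1-f)^{(m+m_A)w}$. Substitution in (20) proves (18). ∎

To prove Theorem 3, fix $0<a_0<a$ and choose
$$f=\frac{a_0}{(m+m_A)w}.$$
Then $fm\asymp N/\log n$, so $1\ll fm\ll N$. Moreover $f\to0$, because $N\ll m\log n$. The right side of (18) is therefore at most $1-e^{-a_0}+o(1)$, and (17) holds. Finally,
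$$\log M\sim fn\log m\sim\frac{1-\zeta}{1+\zeta}\,\pi a_0\,\frac{2\log m}{\log(nm)}\,\frac{nN}m.$$
Since $2\log m/\log(nm)\to\kappa$, the theorem follows on letting $\zeta\downarrow0$ and $a_0\uparrow a$. ∎

## Appendix E: Proof of Theorem 4

**Converse:** Here $C_N\sim\log m$, $A_n\sim ac\,n\log m$, and $B_n=o(n)$. Apply (6) and let $\zeta\downarrow0$.

**Achievability:** Since $m\ll N$, Lemma 2 applies with $f=1$ and gives $\log M\sim nC_N$. Also $mw\to1/(c(1-\zeta))$. If $c>(1-\epsilon)/\delta$, this limit is below $\delta/(1-\epsilon)$ for small $\zeta$, so (17) holds. ∎

## Appendix F: Proof of Theorem 5

Put $\tau=\sqrt{(\log n)/N}\to0$. With probability $1-o(1)$, the directions $\Theta_1,\dots,\Theta_d$ are pairwise more than $\tau$ apart. We analyze Bob's decoder on this event.

**Achievability:** Use the scheme of Appendix D, steered at $\Theta_1$. Willie's record has the same law as before. Since $w\asymp\tau^2\ll\tau$, we have $|F(\Theta_l-\Theta_1)|\le1$ for $l\ge2$. Bob's effective channel vector therefore has norm $(1+o(1))\sqrt m\,\|\mathbf h_1\|$. He projects onto this vector and rounds as before.

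**Converse:** Let $\gamma$ be the squared operator norm of $\mathbf H=[\mathbf h_1,\dots,\mathbf h_d]$. Give Bob the $d$ outputs $\sqrt\gamma X_t(\Theta_l)+Z_{l,t}$ with independent unit noises. He can simulate (9) by applying $\mathbf H/\sqrt\gamma$ and adding noise of covariance $\mathbf I-\mathbf H\mathbf H^\dagger/\gamma$. Steps 1–4 of Appendix B do not involve Bob's channel and remain valid.

Put $k=\lceil(\log n)/\tau\rceil\ll N$, and consider
$$g_{j,l}(\theta)=g_j(\theta)\,|C_{k,\tau}(\theta-\Theta_l)|^2.$$
This nonnegative trigonometric polynomial has degree at most $N+k$. It is bounded by $g_j$ and equals $g_j(\Theta_l)$ at $\Theta_l$. If $|\theta-\Theta_l|\ge\tau/2$, Lemma 1(a) gives $g_{j,l}(\theta)\le4n^{-\pi}mNP<\eta$.

The sets $\{g_{j,l}>\eta\}$, $l=1,\dots,d$, are therefore disjoint subsets of $\{g_j>\eta\}$. Applying Lemma 1(b) to each, as in (10), yields
$$\sum_{l=1}^d\log^+\frac{g_j(\Theta_l)}\eta\le(1+o(1))\,\pi Nw_j. \tag{21}$$

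Repeat step 5 of Appendix B, with one profile entry $v_{j,l}=\lceil\gamma Tg_j(\Theta_l)\rceil/T$ for each strong slot and each path. There are still at most $2L_0$ strong slots, so again $\log|\mathcal P|\ll NT$. By (21), the middle terms of (16), summed over all strong slots and all paths, total at most $(\kappa+o(1))L_0$. The bounds on the other terms and on the variance grow by a factor of at most $d$. Hence
$$\log M\le(1+o(1))\left(\frac{A_n}{1-3\zeta}+d\gamma\mathcal E_0\right).$$
Since $nN\gg m^2$, (13) gives $\mathcal E_0\ll A_n$. Let $\zeta\downarrow0$. ∎
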